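\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{corollary}{Corollary}
\newtheorem*{example}{Example}

\begin{document}

\title{How nearly composable can an $f$-entropy be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $H(P)=-\sum_i f(p_i)$, with $f$ continuous and convex, $f(0)=f(1)=0$ and $f'(1)\le 1$. If $H$ obeys some composition law on all finite distributions up to a small error $\delta=2^{-\ell}$, then it lies within $O(\ell^{-1/4}2^{-\sqrt{\ell}})$ of an exactly composable entropy of the same form. Examples with $f$ analytic and strictly convex attain this order, so no positive power of $\delta$ is a valid bound. We also find the optimal order when the distance is measured, up to an additive constant, on distributions with no probability above $\theta$. It is $\delta$ precisely when $\theta\le\frac12$.
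\end{abstract}

\section{Introduction}
By a \emph{generator} we mean a continuous real function $f$ on $[0,1]$ with $f(0)=f(1)=0$. Its $f$-entropy is
\[
H_f(P)=-\sum_i f(p_i),
\]
where $P=(p_i)$ ranges over the probability distributions on finite sets of every size. We write $\mathcal F$ for the convex generators with left derivative $f'(1)\le 1$. The subclass $\mathcal F_0$ consists of those with $f'(1)=1$ that extend to analytic, strictly convex functions on $[0,\infty)$. The entropies $H_q$ of Havrda and Charv\'at \cite{havrda} and Tsallis \cite{tsallis} have the generators $f_q(x)=(x^q-x)/(q-1)$, $q>0$, where $f_1(x)=x\log x$.

An entropy is composable if $H_f(P\otimes Q)$ is a function of $H_f(P)$ and $H_f(Q)$. Petersen \cite{petersen} proved that a composable entropy with generator in $\mathcal F_0$ is a Tsallis entropy, and pointed out that this excludes proper linear combinations of Tsallis entropies. We ask by how much composability must fail for the entropies that are excluded. Define the \emph{defect}
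\[
\delta(f)=\inf_g\,\sup_{P,Q}\,\bigl|H_f(P\otimes Q)-g(H_f(P),H_f(Q))\bigr|,
\]
where $g$ runs over all real functions of two variables. For $0<\theta\le1$ define the \emph{distance}
\[
d_\theta(f)=\inf_{h,k}\ \sup_{\max P\le\theta}\,\bigl|H_f(P)-H_h(P)-k\bigr|,
\]
where $h$ runs over all generators of composable entropies and $k$ over $\mathbb R$. For $\theta=1$, leaving out $k$ changes the distance by at most a factor $2$, because all $f$-entropies vanish on deterministic distributions.

Our aim is to find, up to a factor depending only on $\theta$, the supremum of $d_\theta(f)$ subject to $\delta(f)\le\delta$, for small $\delta$. The answer is the same in $\mathcal F$ and in $\mathcal F_0$. With $\ell=\log_2(1/\delta)$, it is
\begin{equation}
\label{eq:omega}
\omega_\theta(\delta)=
\begin{cases}
\delta, & 0<\theta\le\frac12,\\[2pt]
\delta^{\gamma}\,\ell^{\gamma-1}, & \frac12<\theta<1,\\[2pt]
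\ell^{-1/4}\,2^{-\sqrt\ell}, & \theta=1,
\end{cases}
\qquad\text{where }\
\gamma=\frac{\log\frac{3\theta-1}{\theta}}{\log\frac{3\theta-1}{1-\theta}}.
\end{equation}
The exponent $\gamma$ tends to $\frac12$ as $\theta\downarrow\frac12$, so there is a jump at $\theta=\frac12$, and it tends to $0$ as $\theta\uparrow1$. Read as a lower bound, the last line of (\ref{eq:omega}) gives
\[
\delta(f)\ge 2^{-(\log_2 d)^2}
\]
whenever $f\in\mathcal F$ and $d=d_1(f)>0$ is small enough. Averages of two Tsallis entropies already come close to this bound. For instance, $\frac12(H_{20}+H_{20\cdot2^{20}})$ has defect below $10^{-120}$, while its distance from every composable $f$-entropy exceeds $10^{-10}$.

We first describe the generators of finite defect, without assuming convexity. From this we derive the bound $d_\theta=O(\omega_\theta)$ in $\mathcal F$, and we then construct members of $\mathcal F_0$ that attain it.

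The closest earlier work concerns exact composability. Besides \cite{petersen}, uniqueness theorems for smooth generators were given by Hotta and Joichi \cite{hotta} and by Enciso and Tempesta \cite{enciso}. Bom and Bessa \cite{bom} recently treated continuous generators whose entropy is unbounded above, and they need composability with only two suitable uniform distributions. Their argument refines two parts of a distribution independently to make the law affine, and then passes to translations on a logarithmic scale. Our Lemma \ref{lma:translates} is an approximate version of this step which also covers bounded entropies. An argument of the same kind for $f$-divergences appears in \cite{cruz}. The nonlinear rates in (\ref{eq:omega}) come entirely from bounded entropies.

The stability of related equations of sum form has been studied by Kocsis and Maksa \cite{kocsismaksa} and Kocsis \cite{kocsis}. There the alphabets are fixed and the composition law is prescribed. We know of no earlier estimate in which the law is left free.

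\section{Approximate composability of $f$-entropy}
The letter $C$ denotes positive absolute constants, and $C_\theta$ positive constants depending only on $\theta$. Both may change from line to line. We write $X\asymp Y$ if $X/Y$ and $Y/X$ are at most $C_\theta$.

For a finite list $A=(x_i)$ of nonnegative numbers, of \emph{mass} $\sum_i x_i\le1$, put $F[A]=\sum_iF(x_i)$. If $F$ is continuous and $F(0)=0$, the values $F[A]$ on lists of a given mass form an interval, since two lists can be padded with zeros and joined by a segment. For a distribution $Q=(y_j)$ put $F_Q(x)=\sum_jF(xy_j)$, so that $F_Q[P]=F[P\otimes Q]$. We write $U_n$ for the uniform distribution on $n$ points and $S_q(P)=\sum_ip_i^q$. Note that $S_q(P\otimes Q)=S_q(P)S_q(Q)$.

If $F(x)=f(x)+\lambda x$, then $F[P]=\lambda-H_f(P)$, and so for all $P,P',Q$
\begin{equation}
\label{eq:tie}
F[P]=F[P']\quad\Longrightarrow\quad\bigl|F[P\otimes Q]-F[P'\otimes Q]\bigr|\le2\delta(f).
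\end{equation}
Conversely, if (\ref{eq:tie}) holds with a number $\Delta$ in place of $2\delta(f)$, then $\delta(f)\le2\Delta$. To see this, choose a distribution $P_s$ for each attained entropy $s$, put $g(s,t)=H_f(P_s\otimes P_t)$, and replace the factors one at a time.

Call $u$ \emph{$\varepsilon$-additive} if $|u(s+t)-u(s)-u(t)|\le\varepsilon$ whenever all three terms are defined. We need the following form of the stability theorems of Hyers \cite{hyers} and Skof \cite{skof}.

\begin{lemma}
\label{lma:hyers}
\begin{enumerate}[(a)]
\item If $u$ is bounded and $\varepsilon$-additive on $[0,T]$, then $|u(s)-su(T)/T|\le3\varepsilon$ on $[0,T]$.
\item Let $G$ be defined on an interval $J$ and bounded on its compact subintervals. If $|G(s)+G(t)-G(s')-G(t')|\le\varepsilon$ whenever $s+t=s'+t'$, then $G$ is within $3\varepsilon$ of an affine function on $J$.
\end{enumerate}
\end{lemma}
\begin{proof}
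(a) Subtract a linear function to make $u(T)=0$, and let $M=\sup|u|$. For $s\le T/2$ we have $2|u(s)|\le M+\varepsilon$. For $s>T/2$ we have $|u(s)|\le|u(T-s)|+\varepsilon$. Hence $M\le(M+3\varepsilon)/2$.

(b) On a subinterval $[s_0,s_1]$, apply (a) to $G(s_0+s)-G(s_0)$. Now exhaust $J$ by such intervals. The resulting affine functions are bounded at two fixed points, so a subsequence converges. If $J$ is a point there is nothing to prove.
\end{proof}

\begin{lemma}
\label{lma:translates}
Let $f$ be a generator with $\delta(f)\le\delta<\infty$. For $s\ge0$ put $u(s)=f(x)/x$, where $x=e^{-s}/2$. Then every translate $u(\cdot+t)$, $t\ge0$, is uniformly within $C\delta$ of an element of $V=\operatorname{span}(1,u)$.
\end{lemma}
\begin{proof}
Fix $Q=(y_j)$, with all $y_j>0$. Let $J$ be the interval of values $f[A]$ on lists of mass $\frac12$. For $s\in J$ choose such a list $A_s$ with $f[A_s]=s$, and put $G(s)=f_Q[A_s]$. Two lists of mass $\frac12$ together form a distribution. If $f[A]=s$, then (\ref{eq:tie}) applied to $(A,A)$ and $(A_s,A_s)$ gives
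\[
|f_Q[A]-G(s)|\le\delta.
\]
In particular $G$ is bounded on any $[s,t]\subseteq J$, because all these values are attained on the segment from $A_s$ to $A_t$, where $f_Q[\cdot]$ is bounded. Comparing $(A_s,A_t)$ with $(A_{s'},A_{t'})$ shows that Lemma \ref{lma:hyers}(b) applies with $\varepsilon=2\delta$. Thus there are $\alpha,\beta$ such that
\[
D(x)=f_Q(x)-\alpha f(x)-\beta x
\]
satisfies $|D[A]|\le7\delta$ for every list of mass $\frac12$.

The lists $(x,y,\frac12-x-y)$ and $(x+y,\frac12-x-y)$ show that $D$ is $14\delta$-additive on $[0,\frac12]$. Since $|D(\frac12)|\le7\delta$, Lemma \ref{lma:hyers}(a) gives $|D|\le49\delta$ there. For $0<x\le\frac12$, take $\lfloor1/(2x)\rfloor\ge1/(4x)$ copies of $x$ and complete them to mass $\frac12$ by one more entry. This gives $|D(x)|\le224\delta x$. Dividing by $x$, we see that
\[
s\mapsto\sum_jy_j\,u(s-\log y_j)
\]
is within $224\delta$ of an element of $V$.

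The choice $Q=U_n$ proves the lemma for $t=\log n$. Next let $y=e^{-t}=m/n$ be rational and put $k=\lfloor1/y\rfloor$. Let $Q$ consist of $k$ copies of $y$ and $n-km$ copies of $1/n$. The function above is then $ky\,u(s+t)+(1-ky)u(s+\log n)$. Since $ky\ge\frac12$, the lemma holds for this $t$ with the bound $672\delta$. Finally, approximate an arbitrary $t$ by such values. The corresponding elements of $V$ are pointwise bounded, and $V$ has finite dimension, so a subsequence converges pointwise in $V$.
\end{proof}

The conclusion of Lemma \ref{lma:translates} is an approximate Levi-Civita equation; see \cite{shulman} for such equations on groups. We need to solve it on a half-line, with a constant independent of $u$. The unbounded case below uses the superstability argument of \cite{baker}. The bounded case reduces to the stability of the lack of memory property, a subject treated in \cite{azlarov}.

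\begin{lemma}
\label{lma:exp}
Let $u$ be continuous on $[0,\infty)$ and let $\varepsilon\ge0$. Suppose that for some functions $a,b$,
\[
|u(s+t)-a(t)u(s)-b(t)|\le\varepsilon,\qquad s,t\ge0.
\]
If $u$ is unbounded, then either $u(s)=\alpha+\beta e^{\mu s}$ or $|u(s)-\alpha-\beta s|\le C\varepsilon$, with $\beta\ne0$. If $u$ is bounded, then $|u(s)-\alpha-\beta e^{-\mu s}|\le C\varepsilon$. Here $\alpha,\beta\in\mathbb R$ and $\mu>0$ are constants.
\end{lemma}
\begin{proof}
The hypothesis is preserved if we add a constant to $u$ or change its sign.

Suppose that $u$ is unbounded, and make $u(0)=0$. Then $|b(t)-u(t)|\le\varepsilon$, so $|u(s+t)-a(t)u(s)-u(t)|\le2\varepsilon$. Interchanging $s$ and $t$ gives
\[
|(a(t)-1)u(s)-(a(s)-1)u(t)|\le4\varepsilon.
\]
Divide by $u(s)$ along a sequence on which $|u(s)|\to\infty$. Any $t$ with $u(t)\neq0$ shows that $(a(s)-1)/u(s)$ has a limit $k$ along this sequence, and then $a(t)=1+ku(t)$ for all $t$. If $k=0$, then $u$ is $2\varepsilon$-additive and Lemma \ref{lma:hyers}(b) applies. If $k\ne0$, then $a$ is continuous and unbounded, and $|a(s+t)-a(s)a(t)|\le2|k|\varepsilon$. Expanding $a(r+s+t)$ in two ways, we find that $a(r)\,(a(s+t)-a(s)a(t))$ is bounded in $r$ for fixed $s,t$. Hence $a(s+t)=a(s)a(t)$, and so $a(t)=e^{\mu t}$ with $\mu>0$.

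Now suppose that $u$ is bounded. We claim that
\begin{equation}
\label{eq:bump}
u(m)\le\max(u(s_1),u(s_2))+2\varepsilon,\qquad s_1<m<s_2.
\end{equation}
Let $h$ be the maximum on the right, and assume $u(m)>h$. After shrinking the interval we have $u(s_1)=u(s_2)=h$ and $u\ge h$ on $[s_1,s_2]$. Put $r=s_2-m$. The difference $u(s+r)-u(s)$ is nonnegative at $s_1$ and negative at $m$, so it vanishes at some $s\le m$. The hypothesis at $s$ and at $s+r$, with $t=m-s$, gives $|u(m)-u(s_2)|\le2\varepsilon$. This proves (\ref{eq:bump}), which holds for $-u$ as well.

It follows that the upper and lower limits of $u$ at infinity differ by at most $2\varepsilon$. We may therefore assume that $\limsup_{s\to\infty}|u(s)|\le\varepsilon$ and $M=u(0)\ge0$. By (\ref{eq:bump}) for $\pm u$, we have $|u|\le\max(M,\varepsilon)+2\varepsilon$. If $M\le7\varepsilon$, take $\beta=0$.

Otherwise, letting $s\to\infty$ gives $|b(t)|\le(2+|a(t)|)\varepsilon$, and then $s=0$ gives $|a(t)|(M-\varepsilon)\le M+5\varepsilon$. So $|a(t)|\le2$ and $|u(s+t)-a(t)u(s)|\le5\varepsilon$. Put $w=u/M$ and $\eta=\varepsilon/M$. Then $|w|\le2$, $|a-w|\le5\eta$ and
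\[
|w(s+t)-w(s)w(t)|\le15\eta.
\]
Let $T$ be the first point at which $w=\frac12$, and put $\mu=(\log2)/T$. On $[0,T]$ the function $\log w$ is $60\eta$-additive, so Lemma \ref{lma:hyers}(a) gives $|w(s)-e^{-\mu s}|\le360\eta$ there. This bound extends to all $s\geq0$ by induction, because
\[
|w(s+T)-e^{-\mu(s+T)}|\le\tfrac12|w(s)-e^{-\mu s}|+15\eta.\qedhere
\]
\end{proof}

These lemmas control $f$ on $[0,\frac12]$. Beyond $\frac12$ the situation changes, since a change in a large probability $x$ can only be compensated within the remaining mass $1-x$. Our first theorem measures the resulting loss.

\begin{theorem}
\label{thm:structure}
There are absolute constants $C_0\ge1$ and $K\ge100C_0$ such that every generator $f$ with $\delta(f)\le\delta<\infty$ satisfies one of the following, for some $c\in\mathbb R$.
\begin{enumerate}[(i)]
\item $f=cf_q$ with $0<q<1$.
\item $|f(x)-cx\log x|\le C_0\delta x$ on $[0,1]$.
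\item There are $q>1$ and $\lambda\in\mathbb R$ such that $F(x)=f(x)+\lambda x$ satisfies
\begin{align}
|F(x)-cx^q|&\le C_0\delta x &&\text{if }0\le x\le\tfrac12,\label{eq:small}\\
|F(x)-cx^q|&\le C_0\delta\Bigl(\frac{x}{1-x}\Bigr)^q &&\text{if }\tfrac12\le x<1\text{ and }|c|(1-x)^q>K\delta.\label{eq:large}
\end{align}
\end{enumerate}
\end{theorem}
\begin{proof}
Call $x,x'\in[\frac12,1)$ \emph{tied} if there are distributions $(x,A)$ and $(x',A')$ of equal entropy. Suppose that $D(z)=f_Q(z)-\alpha f(z)-\beta z$ satisfies $|D(z)|\le Mz$ on $[0,\frac12]$. As $A$ and $A'$ have mass at most $\frac12$, (\ref{eq:tie}) gives
\begin{equation}
\label{eq:tied}
|D(x)-D(x')|\le2\delta+M\qquad\text{for tied }x,x'.
\end{equation}
Apply Lemma \ref{lma:exp} to the function $u$ of Lemma \ref{lma:translates}.

Suppose first that $u$ is unbounded. Then $f=\tilde f+R$, and there are two possibilities, with $\beta\ne0$ in both. In the first, $\tilde f(x)=\alpha x+\beta x^q$ with $q<1$, and $R=0$ on $[0,\frac12]$; continuity at $0$ forces $q>0$. In the second, $\tilde f(x)=\alpha x+\beta x\log x$ and $|R(x)|\le C\delta x$ on $[0,\frac12]$; here we put $q=1$. In both cases $f(x)/x$ tends to $+\infty$ or to $-\infty$ as $x\to0$. The values $f[A]$ on lists of any given positive mass thus contain a half-line in that direction, so any two points of $[\frac12,1)$ are tied.

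Since $n\tilde f(x/n)-n^{1-q}\tilde f(x)$ is linear, we may use (\ref{eq:tied}) with $Q=U_n$, $x'=\frac12$ and
\[
D(x)=nR(x/n)-n^{1-q}R(x).
\]
If $q<1$, we get $n^{1-q}|R(x)|\le2\delta$ on $[\frac12,1)$ for all $n\ge2$. So $R=0$, and (i) follows from $f(1)=0$. If $q=1$, the choice $n=2$ and continuity give $|R|\le C\delta$ on $[\frac12,1]$. In particular $|\alpha|=|R(1)|\le C\delta$, and (ii) follows.

Suppose now that $u$ is bounded. Lemma \ref{lma:exp} gives (\ref{eq:small}) with $q=1+\mu$ and an absolute constant $C_1$. For $c=0$, (\ref{eq:large}) is vacuous, so after a change of sign we may assume $c>0$. Take $K\ge4C_1$, and fix $x\in[\frac12,1)$ with $L=c(1-x)^q>K\delta$.

For $z\in[\frac12,x]$, the list $(1-z)$ has $F$-value at least $7L/8$, while a division of $1-z$ into sufficiently many equal parts has $F$-value below $L/4$. Lists of mass $1-z$ therefore attain every value in $[L/4,3L/4]$. Hence $z,z'\in[\frac12,x]$ are tied whenever $|F(z)-F(z')|\le L/2$. By the intermediate value theorem, we can pass from $\frac12$ to $x$ in at most $1+2|F(x)-F(\frac12)|/L$ steps between tied points.

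For any $Q$, the function $D=F_Q-S_q(Q)F$ satisfies $|D(z)|\le2C_1\delta z$ on $[0,\frac12]$, so (\ref{eq:tied}) applies to each step. Take $Q=(y,\frac{1-y}n,\dots,\frac{1-y}n)$ and let $n\to\infty$. Then $S_q(Q)\to y^q$ and $\limsup|F_Q(x)-F(xy)|\le C_1\delta$. We obtain
\begin{equation}
\label{eq:dilate}
|F(xy)-y^qF(x)|\le C\delta\Bigl(1+\frac{|F(x)-F(\frac12)|}{L}\Bigr),\qquad0<y\le1.
\end{equation}
Put
\[
E(x)=\Bigl|\frac{F(x)}{cx^q}-1\Bigr|,\qquad\kappa(x)=\frac{\delta}{c(1-x)^q}.
\]
We have $L\le cx^q$ and $|F(\frac12)|\le2cx^q$. If $y^q\ge\frac12$, division of (\ref{eq:dilate}) by $c(xy)^q$ thus gives $E(x)\le E(xy)+C_2\kappa(x)(1+E(x))$, that is,
\begin{equation}
\label{eq:step}
(1+E(x))(1-C_2\kappa(x))\le1+E(xy).
\end{equation}
The absolute constant $C_2$ does not depend on $K$, and we require $K\ge4C_2$.

We iterate (\ref{eq:step}) along $x_j=\max(\frac12,2^{-j/q}x)$ until we reach $\frac12$. As long as $x_j>\frac12$ we have $x_j(1-x_j)\ge x(1-x)$, and hence $\kappa(x_j)\le2^{-j}\kappa(x)$. Also $E(\frac12)\le C_1\kappa(x)$. Therefore
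\[
1+E(x)\le\frac{1+C_1\kappa(x)}{1-2C_2\kappa(x)}\le1+2(C_1+2C_2)\kappa(x).
\]
This is (\ref{eq:large}). Having fixed $C_0$, we may enlarge $K$ so that $K\ge100C_0$.
\end{proof}

\begin{corollary}
If a generator $f$ has finite defect, there are $c,k\in\mathbb R$ and $q>0$ such that $|H_f(P)-cH_q(P)-k|\le C_0\delta(f)$ whenever $\max P\le\frac12$. If $H_f$ is composable, then $f$ is a multiple of some $f_q$ or is linear on $[0,\frac12]$.
\end{corollary}
\begin{proof}
For the first assertion, sum (i), (ii) or (\ref{eq:small}) over the entries of $P$, and recall that $S_q=1-(q-1)H_q$. For the second, take $\delta=0$. In case (iii), $c=0$ makes $f$ linear on $[0,\frac12]$, and $c\ne0$ gives $F(x)=cx^q$ on all of $[0,1]$.
\end{proof}

The second alternative does occur. Let $h$ be a convex generator that is linear on $[0,\frac12]$. After subtraction of its linear part, it vanishes on some $[0,t]$ with $t\ge\frac12$ and increases strictly on $[t,1]$. At most one probability exceeds $t$, so $H_h(P)$ is an injective function of $\max(t,\max P)$. Since $\max(P\otimes Q)=\max P\cdot\max Q$, it follows that $H_h$ is composable. We call it a \emph{peak entropy}. In the next proof we approximate by a multiple of a Tsallis entropy or by a peak entropy, according to the sizes of $q$ and $c$.

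\begin{theorem}
\label{thm:bound}
Let $0<\theta\le1$, and let $\delta>0$ be small enough in terms of $\theta$. Every $f\in\mathcal F$ with $\delta(f)\le\delta$ satisfies $d_\theta(f)\le C_\theta\,\omega_\theta(\delta)$.
\end{theorem}
\begin{proof}
For $\theta\le\frac12$ this follows from the corollary. In cases (i) and (ii) of Theorem \ref{thm:structure} we have $d_1(f)\le C_0\delta\le C_0\omega_\theta(\delta)$. So let $\theta>\frac12$, assume (iii), and put $\sigma=|c|2^{-q}$.

Replacing $f$ by its chord on $[0,\frac12]$ gives the generator $h$ of a peak entropy. On that interval $f(x)-h(x)=F(x)-2F(\frac12)x$, which by (\ref{eq:small}) is at most $C(\sigma+\delta)x$ in absolute value. Hence
\begin{equation}
\label{eq:peak}
d_\theta(f)\le C(\sigma+\delta).
\end{equation}

Next we use the normalization. By convexity, $xf'(x)-f(x)$ is nondecreasing and lies between $0$ and $f'(1)\le1$. Thus $v(x)=F(x)/x$ satisfies
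\begin{equation}
\label{eq:v}
0\le v(x)-v(x')\le\frac1{x'}-\frac1x,\qquad0<x'<x\le1.
\end{equation}
We deduce that
\begin{equation}
\label{eq:size}
|c|x^q\le4/q\qquad\text{if }q\ge2,\ \tfrac12\le x<1\text{ and }|c|(1-x)^q>K\delta.
\end{equation}
Indeed, put $x'=2^{-1/q}x$. By (\ref{eq:small}), (\ref{eq:large}) and $K\ge100C_0$, the ratio $F(z)/(cz^q)$ is within $\frac1{100}$ of $1$ at both $z=x$ and $z=x'$. So
\[
|v(x)-v(x')|\ge|c|x^{q-1}(0.99-1.01\cdot2^{-1/2})\ge\tfrac14|c|x^{q-1},
\]
while (\ref{eq:v}) bounds the left side by $(2^{1/q}-1)/x\le1/(qx)$.

Let $q_*\ge2$ be a threshold, to be chosen below, and suppose that $q\ge q_*$ and $\sigma>2K\delta$. There is $x\in(\frac12,1)$ with $|c|(1-x)^q=2K\delta$. By (\ref{eq:size}),
\[
\sigma=\Bigl(\frac{|c|^{1/q}(1-x)+|c|^{1/q}x}{2}\Bigr)^q\le2K\Bigl(\frac{\delta^{1/q}+q_*^{-1/q}}{2}\Bigr)^q.
\]
Power means increase with the exponent, so we may replace $q$ by $q_*$ on the right. Together with (\ref{eq:peak}), this shows that, whatever the size of $\sigma$,
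\begin{equation}
\label{eq:bigq}
d_\theta(f)\le C\delta+C\,\frac{2^{-q_*}}{q_*}\bigl(1+(q_*\delta)^{1/q_*}\bigr)^{q_*}\qquad\text{if }q\ge q_*.
\end{equation}

\emph{The case $\frac12<\theta<1$.} Put
\begin{equation}
\label{eq:rb}
r=\frac{\theta}{1-\theta},\qquad b=\frac{3\theta-1}{2\theta}.
\end{equation}
Then $\theta<b<1$, $r(1-b)=\frac12$ and $2b=(b/(1-b))^\gamma$. Define $q_*$ by $q_*\delta=((1-b)/b)^{q_*}$. For small $\delta$ we have $q_*\asymp\ell$ and
\begin{equation}
\label{eq:balance}
\delta r^{q_*}=\frac{(2b)^{-q_*}}{q_*}=\delta^\gamma q_*^{\gamma-1}\asymp\omega_\theta(\delta).
\end{equation}
If $q\ge q_*$, the result follows from (\ref{eq:bigq}), since $1+(q_*\delta)^{1/q_*}=1/b$. Let $q<q_*$. If $|c|(1-\theta)^q>K\delta$, then (\ref{eq:small}) and (\ref{eq:large}) give $|F[P]-cS_q(P)|\le C\delta r^q$ whenever $\max P\le\theta$. Otherwise $\sigma\le K\delta(2(1-\theta))^{-q}\le K\delta r^q$, and we use (\ref{eq:peak}). In both cases $d_\theta(f)\le C\delta r^{q_*}$, as required.

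\emph{The case $\theta=1$.} Put
\[
q_*=\sqrt\ell-\tfrac14\log_2\ell,\qquad\eta=2\omega_1(\delta).
\]
With $t=\frac14\log_2\ell-1$ we have $(q_*+1)\log_2(1/\eta)=(\sqrt\ell-t)(\sqrt\ell+t)\le\ell$, so $\delta\le\eta^{q_*+1}$. Moreover $2^{-q_*}/q_*\asymp\eta$, and $\eta q_*\to0$ as $\delta\to0$. If $q\ge q_*$, the result follows from (\ref{eq:bigq}), since $(q_*\delta)^{1/q_*}\le2\eta$.

Let $q<q_*$, so that $\delta\eta^{-q}\le\eta$. If $|c|\eta^q\le K\delta$, then $\sigma\le K\eta$ and (\ref{eq:peak}) applies. Otherwise (\ref{eq:large}) gives $|F(x)-cx^q|\le C\eta$ on $[\frac12,1-\eta]$. We claim that $|c|(q-1)\le C$ in this case. For $q\ge2$, this is (\ref{eq:size}) at $x=1-\eta$, since $(1-\eta)^q\ge\frac12$. For $q<2$, (\ref{eq:small}) and (\ref{eq:v}) at the points $\frac14$ and $\frac12$ give
\[
\tfrac14|c|(q-1)\le|c|(2^{1-q}-4^{1-q})\le2+2C_0\delta.
\]
By the claim and (\ref{eq:v}), $v(x)-cx^{q-1}$ is Lipschitz on $[\frac12,1]$ with an absolute constant. So $|F(x)-cx^q|\le C\eta$ on all of $[\frac12,1]$. With (\ref{eq:small}), this gives $|F[P]-cS_q(P)|\le C\eta$ for every $P$.
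\end{proof}

\section{Nearly composable $f$-entropies}
In this section $F$ is continuous and convex on $[0,1]$, positive on $(0,1]$, and satisfies $F(0)=F'(0)=0$. We write $\delta(F)$ and $d_\theta(F)$ for the defect and distance of the generator $F(x)-F(1)x$. The distance can be bounded from below by four values of $F$.

\begin{lemma}
\label{lma:distance}
If $0<x_1<x_2<x_3\le\theta$ and $x_1x_3=x_2^2$, then
\[
d_\theta(F)\ge\min\left\{\frac{F(\min(\theta,\frac12))}{2},\ \frac{|F(x_1)F(x_3)-F(x_2)^2|}{16F(x_3)}\right\}.
\]
\end{lemma}
\begin{proof}
Suppose that the entropy is within $d$ of a composable one plus a constant, on the distributions with $\max P\le\theta$. Nonzero multiples of $H_q$ with $q\le1$ are unbounded on the $U_n$, and so cannot occur. By the corollary, $|F[P]-G[P]-k|\le d$ on these distributions, where $k$ is a constant and $G$ either vanishes on $[0,\frac12]$ or equals $cx^q$ with $q>1$. Taking $P=(x,\frac{1-x}n,\dots,\frac{1-x}n)$ and $n\to\infty$ gives $|F(x)-G(x)-k|\le d$ on $[0,\theta]$. At $x=0$ we get $|k|\le d$, so $|F-G|\le2d$ on $[0,\theta]$.

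If $G$ vanishes on $[0,\frac12]$, this is the first bound. Otherwise $G(x_1)G(x_3)=G(x_2)^2$, whence
\[
|F(x_1)F(x_3)-F(x_2)^2|\le8dF(x_3)+8d^2.
\]
This is the second bound if $d\le F(x_3)$. For larger $d$ that bound is automatic, since the left side is at most $F(x_3)^2$.
\end{proof}

This already settles the example mentioned in the introduction.

\begin{example}
Let $q\ge4$ be an integer and $k=2^q$. The polynomial $f=\frac12(f_q+f_{kq})$ belongs to $\mathcal F_0$, and
\[
\delta(f)\le2^{-q^2},\qquad d_1(f)\ge\frac{2^{-q}}{256\,q}.
\]
\end{example}
\begin{proof}
Here $F(x)=\alpha x^q+\beta x^{kq}$, with $\alpha=1/(2q-2)$ and $\beta=1/(2kq-2)$. Since $k\beta\le\alpha$, the slope of $\psi(t)=\alpha t+\beta t^k$ on $[0,1]$ lies in $[\alpha,2\alpha]$. Put $p=\max P$ and $m=(q-1)(k-1)$. From $S_q\le p^{q-1}$ and $S_q-p^q\le(1-p)^q$ we get
\[
0\le S_q^k-S_{kq}\le S_q^k-p^{kq}\le k\,p^m(1-p)^q\le k\Bigl(\frac{q}{em}\Bigr)^q\le k^{1-q}.
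\]
Thus $0\le\psi(S_q(P))-F[P]\le\varepsilon$ for all $P$, where $\varepsilon=\alpha k^{-q}$. If $F[P]=F[P']$, then $|S_q(P)-S_q(P')|\le\varepsilon/\alpha$, and so $|F[P\otimes Q]-F[P'\otimes Q]|\le3\varepsilon$. Hence $\delta(f)\le6\varepsilon\le2^{-q^2}$.

For the distance, apply Lemma \ref{lma:distance} to $y^2,y,1$, where $y^{kq}=\frac14$ and hence $y^q\ge\frac34$. We have $F(\frac12)\ge\alpha2^{-q}$, $F(1)\le2\alpha$ and
\[
F(y^2)F(1)-F(y)^2=\alpha\beta(y^q-y^{kq})^2\ge\alpha\beta/4.\qedhere
\]
\end{proof}

To reach the exact order we bend $x^q$ slightly at one point and sharply at another, and then smooth the result.

\begin{lemma}
\label{lma:construct}
Let $a_0>\frac12$, and let $q$ be large enough in terms of $a_0$. Suppose that $a_0\le a\le b<1$ and $0\le\rho\le((1-b)/(1-a))^q$, and put
\[
F(x)=
\begin{cases}
x^q+\rho\,(x^q-a^q)_+, & 0\le x\le b,\\
F(b)+4qb^{q-1}(x-b), & x> b.
\end{cases}
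\]
Then for each $\theta$ there is $f\in\mathcal F_0$ with
\[
\delta(f)\le\frac{14}{q}\Bigl(\frac{1-b}{b}\Bigr)^q,\qquad d_\theta(f)\ge\frac{d_\theta(F)}{8qb^q}.
\]
\end{lemma}
\begin{proof}
As $\rho\le1$, the function $F$ is convex. Put $\tau=(1-b)^q$. We first show that
\begin{equation}
\label{eq:robust}
|F[P]-F[P']|\le\tau\quad\Longrightarrow\quad|F[P\otimes Q]-F[P'\otimes Q]|\le20\tau.
\end{equation}
Order each distribution so that $p_1$ is its largest entry. The other entries are at most $\frac12$, so $F[P]=F(p_1)+T(P)$, where $T(P)=\sum_{i\ge2}p_i^q$.

For $z\in\{a,b\}$ put $\bar z=z-(1-z)/q$. Then $(1-\bar z)^q\le3(1-z)^q$. For large $q$ we also have $\bar z>\frac12$ and $(\bar z/(1-z))^{q-1}>4$. We claim that
\begin{align}
p_1>\bar z\quad&\Longrightarrow\quad T(P)\le3(1-z)^q,\label{eq:tail}\\
p_1\le\bar z\quad&\Longrightarrow\quad S_q(P)<z^q-(1-z)^q.\label{eq:gap}
\end{align}
The first holds because $T(P)\le(1-p_1)^q$. In the second, $P$ is majorized by $(\bar z,1-\bar z)$, so
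\[
S_q(P)\le\bar z^q+(1-\bar z)^q\le z^q-\bar z^{q-1}(1-z)+3(1-z)^q<z^q-(1-z)^q.
\]

Let $\psi(t)=t+\rho(t-a^q)_+$, whose slopes lie in $[1,2]$. If $p_1\le b$, then
\[
\psi(S_q(P))-F[P]=\rho\bigl((S_q(P)-a^q)_+-(p_1^q-a^q)_+\bigr)\in[0,3\tau].
\]
Indeed, the difference vanishes by (\ref{eq:gap}) if $p_1\le\bar a$, and otherwise (\ref{eq:tail}) bounds it by $\rho T(P)\le3\tau$.

Now assume the left side of (\ref{eq:robust}). If $p_1,p_1'\le b$, it follows that $|S_q(P)-S_q(P')|\le7\tau$. The same then holds for the products with $Q$, whose entries are also at most $b$. Their $F$-values thus differ by at most $14\tau+6\tau$.

Otherwise, say $p_1>b$. Then $F[P']\ge F(b)-\tau$. This forces $p_1'>\bar b$, since (\ref{eq:gap}) would otherwise give $F[P']<b^q-\tau+\rho(b^q-a^q)=F(b)-\tau$. By (\ref{eq:tail}), both $T(P)$ and $T(P')$ lie in $[0,3\tau]$, and so $|F(p_1)-F(p_1')|\le4\tau$. Since $F$ is convex and increasing, $|F(p_1y)-F(p_1'y)|\le y|F(p_1)-F(p_1')|$ for $0\le y\le1$. Hence $|F_Q(p_1)-F_Q(p_1')|\le4\tau$. As $F[P\otimes Q]=F_Q(p_1)+T(P)S_q(Q)$, the two products differ by at most $7\tau$. This proves (\ref{eq:robust}).

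Extend $F$ by $0$ to the negative axis, and let $F_n$ be its convolution with the centred Gaussian density of variance $1/n$. Since $F$ is convex, Lipschitz and not affine, $F_n$ is analytic and strictly convex on $\mathbb R$. We have $F_n\to F$ uniformly, and $F_n'\to F'$ uniformly on $[0,\frac12]\cup\{1\}$, because $F'$ is continuous near that set. Therefore $\tilde F_n(x)=F_n(x)-F_n(0)-xF_n'(0)$ satisfies
\[
\sup_{0<x\le1}|\tilde F_n(x)-F(x)|/x\to0,
\]
and $\tilde F_n[P]\to F[P]$ uniformly in $P$. For large $n$ the error is at most $\tau/2$, so (\ref{eq:robust}) and the converse of (\ref{eq:tie}) give $\delta(\tilde F_n)\le42\tau$. Also $d_\theta(\tilde F_n)\ge\frac12d_\theta(F)$ for large $n$. Finally,
\[
N_n=\tilde F_n'(1)-\tilde F_n(1)\to4qb^q-F(b)\in(3qb^q,4qb^q).
\]
For large $n$, the generator $f(x)=(\tilde F_n(x)-\tilde F_n(1)x)/N_n$ has all the required properties.
\end{proof}

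\begin{theorem}
\label{thm:sharp}
Let $0<\theta\le1$, and let $\delta>0$ be small enough in terms of $\theta$. There is $f\in\mathcal F_0$ with $\delta(f)\le\delta$ and $d_\theta(f)\ge\omega_\theta(\delta)/C_\theta$.
\end{theorem}
\begin{proof}
\emph{The case $\theta\le\frac12$.} Take $F(x)=x^2+\varepsilon x^3$ with $\varepsilon=\delta/4$. Since $0\le F[P]-S_2(P)\le\varepsilon$, the implication (\ref{eq:tie}) holds with the bound $2\varepsilon$, so $\delta(F)\le\delta$. Also
\[
F(\theta/4)F(\theta)-F(\theta/2)^2=\varepsilon\theta^5/64,
\]
so Lemma \ref{lma:distance} gives $d_\theta(F)\ge\delta/C_\theta$. Dividing $F(x)-F(1)x$ by $1+2\varepsilon$ gives the required member of $\mathcal F_0$.

\emph{The case $\frac12<\theta<1$.} Take $r$ and $b$ from (\ref{eq:rb}), and define $q,a,\rho$ by
\[
\frac{14}{q}\Bigl(\frac{1-b}{b}\Bigr)^q=\delta,\qquad a=2^{-1/q}\theta,\qquad\rho=\Bigl(\frac{1-b}{1-a}\Bigr)^q.
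\]
For small $\delta$, Lemma \ref{lma:construct} applies with $a_0=\frac12(\theta+\frac12)$, and gives $f$ with $\delta(f)\le\delta$. The values of $F$ at $a^2/\theta$, $a$ and $\theta$ are $\theta^q/4$, $\theta^q/2$ and $\theta^q(1+\rho/2)$. So Lemma \ref{lma:distance} gives
\[
d_\theta(F)\ge\min\{2^{-q}/2,\ \rho\theta^q/192\}.
\]
Since $1-a\le(1-\theta)(1+r/q)$, we have $\rho\theta^q\ge e^{-r}(r(1-b))^q=e^{-r}2^{-q}$. Hence $d_\theta(f)\ge(2b)^{-q}/(C_\theta q)$. By (\ref{eq:balance}), with $\delta/14$ in place of $\delta$, this has the order of $\omega_\theta(\delta)$.

\emph{The case $\theta=1$.} Apply Lemma \ref{lma:construct} with $a_0=\frac34$ and
\[
q=\sqrt\ell-\tfrac14\log_2\ell+1,\qquad\eta=2^{-q}/q,\qquad a=b=1-\eta,\qquad\rho=0.
\]
As $b^q\ge1-q\eta\ge\frac12$, we get $\delta(f)\le28\eta^q/q\le\eta^q$ for small $\delta$. Moreover,
\[
\log_2(1/\eta^q)=q(q+\log_2q)=\ell+(2+o(1))\sqrt\ell,
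\]
so $\delta(f)\le\delta$. Now use Lemma \ref{lma:distance} at $b^2,b,1$. We have $F(\frac12)=2^{-q}$ and $1+q\eta\le F(1)\le2$, and therefore
\[
F(b^2)F(1)-F(b)^2=b^{2q}(F(1)-1)\ge2^{-q}/4.
\]
Thus $d_1(F)\ge2^{-q}/128$, and $d_1(f)\ge2^{-q}/(1024q)\asymp\omega_1(\delta)$.
\end{proof}

Since $\mathcal F_0\subseteq\mathcal F$, Theorems \ref{thm:bound} and \ref{thm:sharp} together show that (\ref{eq:omega}) is the exact order in both classes.

\section{Discussion}
The entropies that fail to be composable do so to very different degrees. The Kaniadakis entropy, generated by $(x^{1+\kappa}-x^{1-\kappa})/(2\kappa)$ with $0<\kappa<1$, satisfies none of the alternatives of Theorem \ref{thm:structure}. Its defect is therefore infinite: every proposed law makes arbitrarily large errors. Along the averages of two Tsallis entropies in our example, on the other hand, the defect tends to zero faster than every power of the distance.

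Peak entropies do not appear in the exact theorem of \cite{petersen}, because their generators are not strictly convex. They cannot be left out of an approximate theorem, even for $\mathcal F_0$. The function $F(x)=(x-\frac34)_+$ satisfies (\ref{eq:robust}) for every $\tau>0$, so the smoothing in Lemma \ref{lma:construct} gives members of $\mathcal F_0$ with defects tending to $0$ whose entropies converge uniformly to a peak entropy. The argument of Lemma \ref{lma:distance}, at the points $\frac34$, $\frac{\sqrt3}2$ and $1$, shows that they stay a fixed distance from all multiples of Tsallis entropies.

For $\theta\le\frac12$ the linear bound needs neither convexity nor normalization. For $\theta>\frac12$ some normalization is necessary. Defect and distance both scale linearly with $f$, and $\omega_\theta(\delta)/\delta\to\infty$, so multiples of our examples combine arbitrarily small defect with arbitrarily large distance.

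Our lower bounds on the defect use distributions on arbitrarily large sets. We leave open the optimal rates when composability is tested on alphabets of one fixed size.

\end{document}
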